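# Do We Need the Entire Framework? Sharp Thresholds and Optimal Verification Classes for Random Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann, Linsbichler and Woltran asked how much of an argumentation framework (AF), besides its conflict-free sets, must be known in order to compute its extensions. They answered this relative to fifteen verification classes. We admit information of any form and study random AFs in which two arguments are in conflict with probability $p$, and a conflict is mutual with a fixed probability $\theta\in(0,1)$. For stable, semi-stable, preferred, complete and admissible semantics we find two sharp thresholds,
$$\frac{2}{1+\theta}\cdot\frac{\log n}{n}\qquad\text{and}\qquad\frac{4\theta}{(1+\theta)^2}.$$
Between them, with high probability, no other AF on the same $n$ arguments has the same extensions, so the entire framework is needed. Outside them, for $p\ge 1/n$, even the extensions and conflict-free sets together fail to determine the AF. Between the thresholds, the AF can also be recovered under every semantics lying between stable and admissible, or between stable and stage. Finally, we add a fixed fraction of self-attacking arguments. Below the upper threshold, and for $np/\log n\to\infty$, the known verification classes of stable, stage, admissible, preferred and complete semantics have asymptotically the least possible entropy. They are also asymptotically optimal in the worst case.

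## Introduction

In the theory of Dung (1995), a debate is represented by a directed graph of arguments and attacks, called an *argumentation framework* (AF). A *semantics* selects sets of jointly acceptable arguments, the *extensions*. Many semantics are in use, and one way to compare them is to ask which features of the graph they depend on.

Baumann, Linsbichler, and Woltran (2016) asked whether the extensions can be obtained from less than the whole AF. They took the conflict-free sets as given, introduced fifteen *verification classes* of additional information, and found a minimal sufficient class for each standard semantics (see also Baumann 2020). Three considerations show what this leaves open.

1. Minimality is proved within the list of fifteen classes. Information of a different form might be much smaller and still suffice.

2. Except for naive semantics, the savings all concern self-attacking arguments. If there are none, every singleton is conflict-free, and the classes assigned to the other standard semantics describe the AF completely.

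3. Savings without self-attacks do exist. The AFs $u\to v\leftarrow w$ and $u\to v\leftrightarrow w$ have the same conflict-free sets and the same admissible, complete, preferred and stable extensions. So the question is whether such redundancy is the rule or the exception.

Any sufficient information determines the extensions. Hence nothing at all can be saved on an AF that is determined by its own extensions. We call such an AF *identifiable*.

Our main result, Theorem 1, locates identifiability in the random model of Gao (2017), for five standard semantics and any fixed proportion of mutual attacks strictly between 0 and 1. Identifiability begins when the last unattacked arguments disappear. It ends when opposite attacks cease to be positively correlated. In between, a typical AF has different extensions from *every* other AF on its arguments, including those with other conflicts or with self-attacks. Oikarinen and Woltran (2011) showed that distinct AFs without self-attacks can be told apart after a suitable expansion. In our range, no expansion is required.

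We then return to the two main themes of Baumann, Linsbichler, and Woltran. Theorem 2 recovers a typical AF in this range under every semantics between stable and admissible, or between stable and stage. Theorem 3 admits self-attacks and computes, for average degree much larger than $\log n$ and below the upper threshold, how many bits are needed on top of the conflict-free sets. For stable, stage, admissible, preferred and complete semantics, their verification classes attain this number asymptotically.

The closest probabilistic work is that of Gao (2017). He found the value of our upper threshold as the phase transition for the *existence* of extensions in dense random AFs. Existence in dense digraphs with independent arcs goes back to Fernandez de la Vega (1990) and Tomescu (1990). The problem of finding some AF with given extensions has been studied as realizability (Dunne et al. 2015), synthesis (Niskanen, Wallner, and Järvisalo 2019) and Bayesian inference (Kido and Liao 2019). Our question is uniqueness. Its main difficulty lies in sparse AFs, where a large conflict-free set typically leaves polynomially many arguments unattacked. We repair such a set by local exchanges.

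## Preliminaries

An AF is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. We write $a\to b$ for $(a,b)\in R$, and $F|_X$ for the restriction of $F$ to $X\subseteq A$. Distinct arguments are *neighbors*, or *in conflict*, if at least one attacks the other. The *state* of a pair of distinct arguments records which of the two attacks between them are present. We write $N_Y(X)$ for the set of members of $Y$ with a neighbor in $X$. The *range* $S^+$ consists of $S$ and the arguments it attacks. The *anti-range* $S^-$ consists of $S$ and its attackers.

### Semantics

A set $S$ is *conflict-free*, written $S\in\mathit{cf}(F)$, if it attacks none of its members. It *defends* $a$ if it attacks every attacker of $a$.

**Definition 1.** A set $S\in\mathit{cf}(F)$ is

1. *admissible* ($\mathit{ad}$) if it defends its members;
2. *complete* ($\mathit{co}$) if it is admissible and contains every argument it defends;
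3. *preferred* ($\mathit{pr}$) if it is a maximal admissible set;
4. *semi-stable* ($\mathit{ss}$) if it is admissible and has maximal range among admissible sets;
5. *stage* ($\mathit{stg}$) if it has maximal range among conflict-free sets;
6. *stable* ($\mathit{stb}$) if $S^+=A$.

Maximality refers to inclusion. We have $\mathit{stb}\subseteq\mathit{ss}\subseteq\mathit{pr}\subseteq\mathit{co}\subseteq\mathit{ad}$, and the preferred extensions are the maximal complete ones. If $\mathit{stb}(F)\ne\emptyset$, then $\mathit{stb}(F)=\mathit{ss}(F)=\mathit{stg}(F)$. A semantics $\sigma$ is *$\rho$-$\tau$-intermediate* if $\rho(F)\subseteq\sigma(F)\subseteq\tau(F)$ for all $F$.

### Verification Classes

We use three of the classes of Baumann, Linsbichler, and Woltran (2016):
$$\begin{aligned}
\widetilde F^{+}&=\{(S,S^+)\mid S\in\mathit{cf}(F)\},\\
\widetilde F^{\mp}&=\{(S,S^-\setminus S^+)\mid S\in\mathit{cf}(F)\},\\
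\widetilde F^{+-}&=\{(S,S^+,S^-)\mid S\in\mathit{cf}(F)\}.
\end{aligned}$$
They show that $\widetilde F^x$ and $A$ determine $\sigma(F)$, and that $x$ is minimal with this property in their hierarchy, for
$$(\sigma,x)\in\{(\mathit{stb},+),\ (\mathit{stg},+),\ (\mathit{ad},\mp),\ (\mathit{pr},\mp),\ (\mathit{co},+-)\}.\tag{1}$$
We drop all restrictions on the form of a class.

**Definition 2.** Let $V$ be any function on AFs. A semantics $\sigma$ is *$V$-verifiable* if, for all $F=(A,R)$, the set $\sigma(F)$ is determined by $A$, $\mathit{cf}(F)$ and $V(F)$.

### Random Frameworks

**Definition 3** (Gao 2017)**.** The random AF $\mathcal D(n,p,\theta)$ has arguments $A=\{1,\dots,n\}$ and no self-attacks. Independently, each pair is in conflict with probability $p$. A conflict is mutual with probability $\theta$, and otherwise it is a single attack in a uniformly chosen direction.

Throughout, $\theta\in(0,1)$ is fixed, $p$ may depend on $n$, and
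$$d=np,\qquad \beta=\frac{1+\theta}{2},\qquad p^*=\frac{\theta}{\beta^2}<1.$$
Thus $a\to b$ has probability $\beta p$, and $a\to b$ without $b\to a$ has probability $(1-\beta)p$. For $p>0$,
$$1-p>(1-\beta p)^2\iff p<p^*.\tag{2}$$

Logarithms are natural unless marked otherwise, and $n$ is assumed large. An event holds *with high probability* (whp) if its probability tends to 1. A probability is *negligible* if it is $O(n^{-\kappa})$ for every fixed $\kappa$. An event holds *with overwhelming probability* (wop) if its complement has negligible probability. Our estimates are uniform over the stated ranges of $p$ and of the sets involved.

We use Chernoff bounds for a binomial variable $Y$ with mean $\mu$, in particular
$$\Pr(Y\ge y)\le(e\mu/y)^y,\qquad \Pr(Y\le\alpha\mu)\le e^{-(1-\alpha+\alpha\log\alpha)\mu}\quad(0<\alpha<1).$$
We also use the following classical fact (Frieze 1990; Janson, Łuczak, and Ruciński 2000, Chapter 7). If $mp\to\infty$ and $p$ is bounded away from 1, then whp the random graph $G(m,p)$ has an independent set of size
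$$(2-o(1))\,\frac{\log(mp)}{-\log(1-p)}.\tag{3}$$

## Extending Previous Results

We need stable extensions that lie inside a prescribed set, at all densities down to $d=\log n$, and with a very small failure probability. In this section $F=\mathcal D(n,p,\theta)$.

**Proposition 1.** *Fix $\varepsilon,\gamma,\delta>0$. Let $d\ge\log n$ and $p\le p^*-\varepsilon$, and let $P\subseteq A$ be a fixed set with $|P|\ge\gamma n$. The following event has negligible probability: every argument has at least $\delta d$ attackers in $P$, but no stable extension is contained in $P$.*

We start from a large conflict-free set. For $0<\zeta<1$ put
$$k_\zeta=\left\lceil\frac{(2-\zeta)\log d}{-\log(1-p)}\right\rceil .$$

**Lemma 1.** *Fix $\zeta$, and let $d\ge\log n$ and $p\le p^*$. A fixed set $Q$ with $|Q|\ge n/\log d$ wop contains a conflict-free set of size $k_\zeta$.*

*Proof.* If $d\ge n^{1/4}$, split $Q$ into $\lceil\log^2n\rceil$ nearly equal parts. By (3), each part contains such a set with probability at least $1/2$, independently of the others.

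If $d<n^{1/4}$, then $k_\zeta\ge n^{3/4}$. By (3), the expected maximum size of a conflict-free subset of $Q$ is at least $(1+\Omega(1))k_\zeta$. Changing the pairs at one argument changes this maximum by at most 1. Azuma's inequality bounds the failure probability by $\exp(-\Omega(k_\zeta^2/n))$. ∎

Given $k$, let $S(Q)$ be the lexicographically first conflict-free $k$-subset of $Q$, if there is one. We control the bias of this choice by an observation familiar from sample compression in learning theory:

$(\ast)$ If $S(Q)$ exists and avoids a fixed set $U$, then it equals $S(Q\setminus U)$. The latter is independent of all pairs meeting $U$.

The function $g(p)=\log(1-\beta p)/\log(1-p)$ is continuous on $(0,p^*-\varepsilon]$. It exceeds $1/2$ by (2), and it tends to $\beta>1/2$ at 0. We can therefore fix $\xi\in(0,1/2)$ such that, on this interval,
$$(2-\xi)(1-\xi)\,g(p)\ge1+\xi.$$

**Lemma 2.** *In the setting of Proposition 1, if $d\ge n^{1-\xi}$, then wop $P$ contains a stable extension.*

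*Proof.* Let $k=k_\xi$, so that $(1-\beta p)^k\le n^{-1-\xi}$. Fix an integer $J$ and split $P$ into nearly equal parts $Q_1,\dots,Q_J$. By Lemma 1, wop all $S(Q_i)$ exist. If none is stable, there are arguments $u_i\notin S(Q_i)^+$.

Fix $u_1,\dots,u_J$. By $(\ast)$ we may replace $S(Q_i)$ by $S_i=S(Q_i\setminus\{u_i\})$. The pairs $\{s,u_i\}$ with $s\in S_i\setminus\{u_1,\dots,u_J\}$ are distinct, and none lies inside any $Q_j\setminus\{u_j\}$. So the probability that no $S_i$ attacks its $u_i$ is at most
$$(1-\beta p)^{(k-J)J}=O(n^{-(1+\xi)J}).$$
Summing over the $n^J$ tuples gives $O(n^{-\xi J})$, and $J$ is arbitrary. ∎

For the rest of the section, let $\log n\le d\le n^{1-\xi}$. Fix $\kappa>0$. We aim at failure probability $O(n^{-\kappa})$. Put
$$\ell=\log d,\qquad \eta=\tfrac14\min(\theta,\xi),\qquad M_0=\lceil nd^{-1-\eta}\rceil,\qquad M=\lceil nd^{-1-\eta/2}\rceil,$$
and fix an integer $t\ge\max(20/\eta,(\kappa+3)/\xi)$. Note that $M\ge M_0\ge n^{\xi/2}$.

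Let $k=k_{\theta/2}$. Then $kp=(2-\theta/2+o(1))\ell$ and $k\ge M$. Since $2(1-\beta)=1-\theta$, we also have
$$\pi:=(1-(1-\beta)p)^k\ge d^{\theta-1}.$$
Choose disjoint sets $Q,Q'\subseteq P$ of sizes $\lceil n/\ell\rceil$ and $\lceil2k/\pi\rceil$. Both sizes are $o(n)$. Let $P'=P\setminus(Q\cup Q')$.

Reveal the pairs inside $Q$ and let $S=S(Q)$, which exists wop. Then reveal all pairs meeting $S$. This determines the following objects:

- the set $D$ of arguments outside $S$ with fewer than $2t$ attackers in $S$;
- the set $H$ of members of $Q'$ that attack all their neighbors in $S$;
- the bipartite graph $B$ of conflicts between $S$ and $H$;
- for each $w\in P'$, the sets
$$\mathrm{In}(w)=\{w\}\cup N_H(N_S(\{w\})),\qquad \mathrm{Out}(w)=N_S(\mathrm{In}(w)).$$

To attack a member of $D$, we will insert one of its attackers $w$. This forces us to remove the neighbors of $w$ from $S$, and they must now be attacked in turn. We insert their neighbors in $H$ for that purpose. The chain ends there, because a member of $H$ attacks every argument that it displaces. Altogether $\mathrm{In}(w)$ is inserted and $\mathrm{Out}(w)$ is removed. The next lemma allows many such exchanges to be combined.

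**Lemma 3.** *With probability $1-O(n^{-\kappa})$, the set $S$ exists and the following hold.*

(a) *$|D|\le M_0$.*

(b) *Each member of $S$ has at most $\ell d$ neighbors.*

(c) *For each $T\subseteq S$ with $|T|\le M$, fewer than $M$ arguments outside $S$ have at least $t$ neighbors in $T$.*

(d) *Any $M$ vertices of $B$ have degree sum at most $M\ell^2$ in $B$. At most $M$ members of $S$ are isolated in $B$.*

(e) *If $w\in P'$ and $|\mathrm{Out}(w)|\le\ell^7$, then each $v\notin S\cup\mathrm{In}(w)$ has fewer than $t$ neighbors in $\mathrm{Out}(w)$.*

*Proof.* (a) An argument outside a fixed $k$-set has fewer than $2t$ attackers in that set with probability at most
$$2t(kp)^{2t}(1-\beta p)^{k-2t}\le d^{-1-\theta/2+o(1)},$$
because $(2-\theta/2)\beta\ge1+\theta/2$. By $(\ast)$, a fixed $M_0$-set lies in $D$ with probability at most the $M_0$-th power of this bound. There are at most $(ed^{1+\eta})^{M_0}$ such sets, so the total is at most $2^{-M_0}$.

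(b) Some argument has more than $\ell d$ neighbors with probability at most $n(e/\ell)^{\ell d}$. This is negligible.

(c) A violation yields two disjoint $M$-sets such that each member of the first has at least $t$ neighbors in the second. The probability that such sets exist is at most
$$\binom nM^2(Mp)^{tM}\le\left(e^2d^4(2d^{-\eta/2})^t\right)^M\le2^{-M}.$$

(d) Condition on the pairs inside $Q$. Each member of $Q'$ lies in $H$ independently with probability $\pi$, so wop $k\le|H|\le3k$. Condition also on $H$. The edges of $B$ are then independent, each with probability
$$\frac{\beta p}{1-(1-\beta)p}\in[\beta p,p].$$
The number of edges meeting a fixed $M$-set is binomial with mean at most $3kMp\le6M\ell$. It exceeds $M\ell^2/2$ with probability at most $e^{-M\ell^2}$. As there are $e^{O(M\ell)}$ such sets, the first claim follows.

Each member of $S$ is isolated independently, with probability at most $(1-\beta p)^k\le1/d$. Since $k/d=o(M)$, the second claim also holds wop.

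(e) Fix $v\ne w$. If $v\notin S\cup\mathrm{In}(w)$, then $S$, $\mathrm{In}(w)$ and $\mathrm{Out}(w)$ are unchanged when computed with $v$ deleted from $F$, $Q$ and $Q'$. The sets so computed are independent of the pairs at $v$. Thus $v$ and $w$ violate (e) with probability at most $(\ell^7p)^t\le n^{-\kappa-3+o(1)}$. Now sum over $v$ and $w$. ∎

*Proof of Proposition 1.* By Lemma 2, only the case just set up remains. Properties (a)–(e) depend only on the revealed pairs. Fix an outcome that satisfies them.

*The procedure.* We build a set $W$, initially empty, and write $T=N_S(W)$. We maintain the following invariant.

(I) $W$ is conflict-free and attacks every member of $T$. Each argument outside $S\cup D\cup W$ has an attacker in $S\setminus T$.

If $v\notin S\cup D\cup W$ has at least $t$ neighbors in $T$, its first attacker in $S\setminus T$ is called its *guard*. At any moment, the set $Z$ of *blocked* arguments consists of

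- the members of $D$, the members of $S$ isolated in $B$, and the vertices of degree greater than $\ell^2$ in $B$;
- the members of $\mathrm{In}(w)\cup\mathrm{Out}(w)$, for every $w$ tried so far;
- the current guards.

Call $w\in P'$ *available* if it has at most $\ell^3$ neighbors in $S$ and $\mathrm{In}(w)\cup\mathrm{Out}(w)$ avoids $Z$. For such a $w$, each neighbor of $w$ in $S$ has between 1 and $\ell^2$ neighbors in $H$, and each of these has at most $\ell^2$ neighbors in $S$. Consequently
$$|\mathrm{In}(w)|\le1+\ell^5,\qquad|\mathrm{Out}(w)|\le\ell^7,$$
and every member of $\mathrm{Out}(w)$ is attacked by $\mathrm{In}(w)\cap H$.

We treat the members $u$ of $D$ one after another. For the current $u$, take the first available $w$ whose pair with $u$ is unrevealed, and reveal that pair. If $w\to u$, we *try* $w$ by revealing the pairs inside $\mathrm{In}(w)$ and those between $\mathrm{In}(w)$ and $W$. If no conflict appears, we add $\mathrm{In}(w)$ to $W$ and pass to the next member of $D$. Otherwise the trial is *rejected*. Until a trial succeeds, we continue with the same $u$. We abort if no $w$ can be taken, or if more than $2M_0$ trials in total would be needed.

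*Correctness.* The sets $\mathrm{In}(w)\cup\mathrm{Out}(w)$ of all trials together have at most $2M_0(1+\ell^5+\ell^7)\le M$ members. In particular, $|W|\le M$ and $|T|\le M$.

A successful trial of $w$ preserves the first sentence of (I). For the second, let $v\notin S\cup D\cup W\cup\mathrm{In}(w)$. If $v$ has a guard, the guard is not in $\mathrm{Out}(w)$. Otherwise $v$ has fewer than $t$ neighbors in $T$, and by (e) fewer than $t$ in $\mathrm{Out}(w)$. Since $v$ has at least $2t$ attackers in $S$, one of them remains.

Suppose the procedure finishes. Then $W$ attacks every member of $D$, and $W$ has no neighbor in $S\setminus T$. By (I), the set $(S\setminus T)\cup W\subseteq P$ is stable.

*Few arguments are unavailable.* By (d), fewer than $M$ vertices of $B$ have degree greater than $\ell^2$. By (c), there are fewer than $M$ guards. Hence $|Z|\le5M$ at all times. Applying (d) twice, to sets split into blocks of size at most $M$, shows that $O(M\ell^4)$ vertices of $B$ are within distance two of $Z$ in $B$.

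An unavailable $w$ lies in $Z$, or is a neighbor of one of these vertices in $S$, or has more than $\ell^3$ neighbors in $S$. By (b), the number of unavailable members of $P'$ is therefore always at most
$$5M+O(M\ell^4)\cdot\ell d+\frac{k\ell d}{\ell^3}=O(n/\ell).\tag{4}$$

*The revealed pairs are new.* Every pair revealed by the procedure avoids $S$ and has an endpoint outside $Q$, so it was not revealed at the start. A pair $\{w,u\}$ has exactly one endpoint in $D$, while a pair revealed in a trial has none. Moreover, each pair of a trial meets $\mathrm{In}(w)$, and availability ensures that no pair of an earlier trial does.

Thus each of these pairs has its original distribution, given the history. In particular, each trial is rejected with conditional probability at most
$$(1+\ell^5)Mp\le d^{-\eta/3}.$$

*The probability of aborting.* Exceeding $2M_0$ trials requires at least $M_0$ rejections among the first $2M_0$ trials. This has probability at most $4^{M_0}d^{-\eta M_0/3}$, which is negligible.

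Now suppose that no $w$ can be taken for some $u$ with at least $\delta d$ attackers in $P$. Then at least $\delta d/3$ of these attackers belong to one of three groups.

1. *Attackers in $Q\cup Q'$.* For each fixed $u$, their number is, without any conditioning, binomial with mean $o(d)$.
2. *Attackers tried for $u$.* In this case the first $\lceil\delta d/3\rceil$ trials for $u$ were all rejected, which has probability at most $d^{-\eta\delta d/9}$.
3. *Attackers in $P'$ whose pair with $u$ is still unrevealed.* All members of $P'$ whose pair with $u$ is unrevealed are unavailable. By (4), the number of attackers among them is, given the history, binomial with mean $o(d)$.

Each case has probability $e^{-\omega(d)}$. As $d\ge\log n$, the sum over all $u$ is negligible. The total failure probability is $O(n^{-\kappa})$, and $\kappa$ was arbitrary. ∎

## Identifiability

We now come to the question of whether the whole AF is needed.

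**Definition 4.** An AF $F$ is *$\sigma$-identifiable* if every AF $G$ with the same arguments and $\sigma(G)=\sigma(F)$ equals $F$.

Here $G$ may have self-attacks, and its conflicts need not be those of $F$. If $F$ is $\sigma$-identifiable and $\sigma$ is $V$-verifiable, then $A$, $\mathit{cf}(F)$ and $V(F)$ determine every attack of $F$, whatever $V$ is.

Our tool is a set that settles the whole AF except for a few chosen arguments.

**Definition 5.** A *probe* for $X\subseteq A$ is a conflict-free set $S$ such that $S^+=A\setminus X$ and no member of $S$ has a neighbor in $X$.

**Example 1.** In the AF $s\leftrightarrow y\to a\leftrightarrow b$, the set $\{s\}$ is a probe for $\{a,b\}$. The stable extensions containing $s$ are $\{s,a\}$ and $\{s,b\}$. They correspond to the stable extensions of $a\leftrightarrow b$.

If $S$ is a probe for $X$, then $F|_X$ is the reduct of $F$ with respect to $S$. The next lemma is an elementary case of the modularization idea of Baumann, Brewka, and Ulbricht (2022).

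**Lemma 4.** *Let $S$ be a probe for $X$, let $Y\subseteq X$, and let $\sigma\in\{\mathit{stb},\mathit{ad},\mathit{pr},\mathit{co}\}$. Then $S\cup Y\in\sigma(F)$ iff $Y\in\sigma(F|_X)$.*

*Proof.* The conflict-free supersets of $S$ are exactly the sets $S\cup Y$ with $Y\in\mathit{cf}(F|_X)$. Such a set defends all members of $S$. It attacks every argument outside $S\cup X$ and, being conflict-free, defends none of them. It attacks or defends a member of $X$ iff $Y$ does so in $F|_X$. The four claims follow. ∎

**Proposition 2.** *Fix $\varepsilon,\gamma>0$. Let $p\le p^*-\varepsilon$, and let $P\subseteq A$ be a fixed set with $|P|\ge\gamma n$ and $\beta p|P|\ge(1+\varepsilon)\log n$. In $\mathcal D(n,p,\theta)$, whp every set of at most three arguments has a probe contained in $P$. If $d/\log n\to\infty$, this holds wop.*

*Proof.* For $|X|\le3$, obtain $P_X$ from $P$ by deleting $X$ and its neighbors. Wop all these sets have size at least $\gamma(1-p^*)^3n/2$. We claim that, for some fixed $\delta>0$, whp
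$$\text{for all such }X,\text{ every }v\notin X\text{ has at least }\delta d\text{ attackers in }P_X.\tag{5}$$

If $p\ge n^{-1/2}$, the number in question is binomial with mean at least $(\gamma n-4)\beta p(1-p)^3=\Omega(d)$. Since $d\ge\sqrt n$, (5) holds wop.

Let $p<n^{-1/2}$. The number of attackers of $v$ in $P$ is binomial with mean $\mu\ge(1+\varepsilon/2)\log n$, and $\mu=\Omega(d)$. Choose $\alpha>0$ so small that
$$(1+\varepsilon/2)(1-\alpha+\alpha\log\alpha)>1.$$
Then whp every $v$ has at least $\alpha\mu\ge2\delta d$ attackers in $P$, for a suitable fixed $\delta$. This holds wop if $d/\log n\to\infty$. Two given arguments have at least $\delta d/4$ common neighbors with probability at most $(4ep/\delta)^{\delta d/4}$, which is negligible. So passing from $P$ to $P_X$ removes at most $3+3\delta d/4\le\delta d$ attackers of $v$. This proves (5).

Now fix $X$ and condition on the pairs meeting $X$. This determines $P_X$, and the restriction to $A\setminus X$ is distributed as $\mathcal D(n-|X|,p,\theta)$. A stable extension of that restriction inside $P_X$ is a probe for $X$. By Proposition 1, the probability that (5) holds, $P_X$ has the stated size, and $X$ has no such probe is negligible. Sum over the $O(n^3)$ sets $X$. ∎

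A probe in $F$ need not be a probe in a competing AF $G$. Moreover, $G$ might keep two arguments out of all common extensions without any attack between them. Such implicit conflicts are known to add expressive power (Baumann et al. 2016). The following lemma shows that they cannot be used to imitate an AF with enough probes.

**Lemma 5.** *Let $F$ have no self-attacks, and suppose that every set of at most three arguments has a probe in $F$. If $G$ has the same arguments and*
$$\mathit{stb}(F)\subseteq\mathit{pr}(G),\qquad\mathit{stb}(G)\subseteq\mathit{ad}(F),$$
*then $G=F$.*

*Proof.* All probes are taken in $F$. Let $\{a,b\}\in\mathit{cf}(F)$, where possibly $a=b$. By Lemma 4, a stable extension of $F$ contains $\{a,b\}$, so $\{a,b\}\in\mathit{cf}(G)$. We conclude:

(i) $G$ has no self-attacks, and neighbors in $G$ are neighbors in $F$.

We next show that each attack $a\to b$ of $F$ belongs to $G$. Let $S$ be a probe for $\{a,b\}$. Then $E=S\cup\{a\}$ is stable in $F$, and hence preferred in $G$. By (i), no member of $S$ is a neighbor of $b$ in $G$.

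Suppose that $a$ does not attack $b$ in $G$. Then $E$ does not attack $b$ in $G$, so by admissibility $b$ does not attack $E$ either. Thus $E\cup\{b\}\in\mathit{cf}(G)$. We claim that this set defends $b$ in $G$.

Let $y$ attack $b$ in $G$. Then $y\notin S\cup\{a,b\}$, so some $s\in S$ attacks $y$ in $F$. Since $s$ and $b$ are not neighbors in $F$, the set $\{s,b\}$ is stable in $F|_{\{s,y,b\}}$. Take a probe $S'$ for $\{s,y,b\}$. Then $S'\cup\{s,b\}$ is stable in $F$ and hence admissible in $G$, so it attacks $y$ in $G$. By (i), this attack does not come from $S'$. It therefore comes from $s$ or $b$, which proves the claim.

It follows that $E\cup\{b\}\in\mathit{ad}(G)$, contradicting $E\in\mathit{pr}(G)$. We conclude:

(ii) Every attack of $F$ is an attack of $G$.

Finally, suppose that $a\to b$ holds in $G$ but not in $F$. By (i), $b\to a$ holds in $F$. Let $S$ be a probe for $\{a,b\}$. By (i) and (ii), $S\cup\{a\}$ is stable in $G$. But it does not defend $a$ against $b$ in $F$. This contradicts $\mathit{stb}(G)\subseteq\mathit{ad}(F)$. ∎

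We can now prove the main theorem.

**Theorem 1.** *Fix $\theta\in(0,1)$ and $\varepsilon>0$. Let $F=\mathcal D(n,p,\theta)$ and $\sigma\in\{\mathit{stb},\mathit{ss},\mathit{pr},\mathit{co},\mathit{ad}\}$.*

1. *Whp $F$ is $\sigma$-identifiable, provided that*
$$(1+\varepsilon)\,\frac{2}{1+\theta}\,\frac{\log n}{n}\ \le\ p\ \le\ \frac{4\theta}{(1+\theta)^2}-\varepsilon.$$

2. *Whp there is an AF $G\ne F$ with the same arguments, the same conflict-free sets and the same $\sigma$-extensions, provided that*
$$\frac1n\le p\le(1-\varepsilon)\,\frac{2}{1+\theta}\,\frac{\log n}{n}\qquad\text{or}\qquad p\ge\frac{4\theta}{(1+\theta)^2}.$$

*Proof. Inside the window.* By Proposition 2 with $P=A$, whp $F$ has the probes required in Lemma 5. Let $G$ have the same arguments and $\sigma(G)=\sigma(F)$. If $\sigma$ is $\mathit{co}$ or $\mathit{ad}$, taking maximal extensions gives $\mathit{pr}(G)=\mathit{pr}(F)$. So we may assume $\mathit{stb}\subseteq\sigma\subseteq\mathit{pr}$. Both inclusions of Lemma 5 then hold, and $G=F$.

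*Below the window.* We first show that whp there are distinct $u,v,w$ such that $u$ is unattacked, $u\to v$ and $w\to v$.

Split $A$ into nearly equal parts $A_1,A_2,A_3$, and reveal the pairs between $A_2$ and $A_3$. Since $p\ge1/n$, each member of $A_2$ is attacked from $A_3$ independently with probability at least $1/7$. So whp the set $U$ of these members has size at least $n/30$. Condition on such an outcome.

For $u\in A_1$, let $\mathcal E_u$ be the event that $u$ is unattacked and attacks a member of $U$. Then
$$\Pr(\mathcal E_u)\ge(1-\beta p)^{n-1}\left(1-(1-(1-\beta)p)^{|U|}\right)=\Omega(n^{-1+\varepsilon}).$$
For $u\ne u'$, the only pair relevant to both events is $\{u,u'\}$. Hence
$$\frac{\Pr(\mathcal E_u\cap\mathcal E_{u'})}{\Pr(\mathcal E_u)\Pr(\mathcal E_{u'})}=\frac{1-p}{(1-\beta p)^2}=1+o(1).$$
By Chebyshev's inequality, whp some $\mathcal E_u$ occurs. This gives $u,v,w$ as required.

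Obtain $G$ by adding the attack $v\to w$ if it is absent, and deleting it otherwise. The conflict-free sets are unchanged. In both AFs, $v$ belongs to no admissible set, and $w$ defends itself against $v$. So the admissible sets and their ranges coincide, which settles $\mathit{ad}$, $\mathit{pr}$, $\mathit{ss}$ and $\mathit{stb}$. Every complete extension of either AF contains $u$. An admissible set containing $u$ attacks $v$, and so defends the same arguments in both AFs. This settles $\mathit{co}$.

*Above the window.* We show that the extensions have too short a description to determine $F$. Put $q=1-\beta p$ and $y_k=q^k(1-q^k)$. By (2), $1-p\le q^2$. A fixed $k$-set is therefore admissible with probability
$$(1-p)^{\binom k2}\left(1-q^k+(1-p)^k\right)^{n-k}\le q^{k(k-1)}(1-y_k)^{n-k}\le C\,y_k^{k-1}(1-y_k)^{n-k}.$$
Here $C$ bounds $(1-q^k)^{-(k-1)}$ for all $k\ge1$. It depends only on $\theta$, because $q\le1-\beta p^*<1$. It follows that
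$$\mathbb E\sum_{S\in\mathit{ad}(F)}|S|\ \le\ Cn\sum_{k=1}^n\Pr\big(\mathrm{Bin}(n-1,y_k)=k-1\big).$$

There is a constant $k_0$ such that $y_k$ decreases for $k\ge k_0$. Realize all the binomial variables by counting how many of the same $n-1$ uniform points of $[0,1]$ lie below $y_k$. For $k\ge k_0$ this count is non-increasing in $k$, so it equals $k-1$ at most once. The last sum is thus at most $k_0$.

By Markov's inequality, whp the sizes of all $\sigma$-extensions add up to at most $n\log n$. There are $2^{O(n\log^2n)}$ families of subsets of $A$ with this property.

Now condition on the conflicts, of which whp there are $\Omega(n^2)$. Each AF with these conflicts has conditional probability $2^{-\Omega(n^2)}$. For each of the above families, at most one AF can be the only one with these conflicts and these extensions. All such AFs together have conditional probability at most $2^{O(n\log^2n)-\Omega(n^2)}=o(1)$. ∎

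**Example 2.** For $\theta=1/3$, the thresholds are $\frac32\log n/n$ and $3/4$. At $p=3/4$ the model is the uniform distribution on AFs without self-attacks. By the last part of the proof, whp $O(n\log^2n)$ bits then describe all admissible sets. For every fixed $0<p<3/4$, in contrast, whp the stable extensions alone determine all of the $\Theta(n^2)$ attacks.

## Intermediate Semantics

Baumann, Linsbichler, and Woltran (2016) observed that intermediate semantics can behave differently from both of their bounds. Their characterization theorems therefore assume verifiability by a particular class. Inside the window, recovering a typical AF requires no such assumption. It does not even require knowing the semantics.

**Theorem 2.** *There is a polynomial-time algorithm with the following property. Under the assumptions of Theorem 1(1), whp it returns $F$ on every explicitly listed family $\mathcal S$ with*
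$$\mathit{stb}(F)\subseteq\mathcal S\subseteq\mathit{ad}(F)\cup\mathit{stg}(F).$$
*In particular, whp it recovers $F$ from $\sigma(F)$ simultaneously for all $\mathit{stb}$-$\mathit{ad}$-intermediate and all $\mathit{stb}$-$\mathit{stg}$-intermediate semantics $\sigma$.*

*Proof.* The algorithm takes $\bigcup\mathcal S$ as the set of arguments. It declares distinct $a,b$ to be neighbors iff no member of $\mathcal S$ contains both. For neighbors $a,b$, it declares $a\to b$ iff some member of $\mathcal S$ contains $a$ and no other neighbor of $b$.

By Proposition 2, we may assume that all sets of at most two arguments have probes. A probe for $\emptyset$ is stable, so $\mathit{stg}(F)=\mathit{stb}(F)$ and hence $\mathcal S\subseteq\mathit{ad}(F)$. By Lemma 4, each conflict-free set of size at most two lies in a stable extension. So the arguments and neighbors are found correctly.

Let $a,b$ be neighbors. If $a\to b$ and $S$ is a probe for $\{a,b\}$, then $S\cup\{a\}\in\mathcal S$ contains no other neighbor of $b$. If $a\not\to b$, then $b\to a$. Every admissible set containing $a$ then contains an attacker of $b$, and this is another neighbor of $b$. ∎

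## Optimal Verification Classes

The classes in (1) differ from one another only in the presence of self-attacks, so we now add these. Exact identifiability can no longer be expected, since permuting the names of self-attacking arguments changes no extension. We measure the information in bits instead.

Let $\mathbb H$ denote Shannon entropy, and let $h(p_1,\dots,p_j)=-\sum_ip_i\log_2p_i$. If $\sigma$ is $V$-verifiable and $F$ is a random AF on a fixed set of arguments, then
$$\mathbb H(V(F)\mid\mathit{cf}(F))\ \ge\ \mathbb H(\sigma(F)\mid\mathit{cf}(F)),\tag{6}$$
with equality for $V=\sigma$. The right-hand side is thus the least amount of information needed on top of the conflict-free sets.

Fix $\lambda\in[0,1)$ and a set $L\subseteq A$ with $|L|=\lfloor\lambda n\rfloor$. Put $m=n-|L|$ and
$$\begin{aligned}
h_+&=h(\beta p,\ 1-\beta p),\\
h_\mp&=h(\beta p,\ (1-\beta)p,\ 1-p),\\
h_{+-}&=h(\theta p,\ (1-\beta)p,\ (1-\beta)p,\ 1-p),\\
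I_x&=\binom m2\,p\,h(\theta,\,1-\beta,\,1-\beta)+m|L|\,h_x .
\end{aligned}$$

**Theorem 3.** *Fix $\theta\in(0,1)$, $\lambda\in[0,1)$ and $\varepsilon>0$. Let $np/\log n\to\infty$ and $p\le p^*-\varepsilon$. Obtain $F$ from $\mathcal D(n,p,\theta)$ by making the members of $L$ self-attacking. For every pair $(\sigma,x)$ in (1),*
$$(1-o(1))\,I_x\ \le\ \mathbb H(\sigma(F)\mid\mathit{cf}(F))\ \le\ \mathbb H(\widetilde F^x\mid\mathit{cf}(F))\ \le\ I_x.$$
*Hence, by (6), the class $x$ has asymptotically the least conditional entropy among all functions $V$ for which $\sigma$ is $V$-verifiable.*

*Proof.* Let $K_x$ record the states of all pairs inside $A\setminus L$, together with the following for each $a\notin L$ and $b\in L$:

- for $x=+$, whether $a\to b$;
- for $x=\mp$, whether $a\to b$ and, if not, whether $b\to a$;
- for $x=+-$, the state of $\{a,b\}$.

Knowing $\mathit{cf}(F)$ amounts to knowing the conflicts inside $A\setminus L$. By independence, $\mathbb H(K_x\mid\mathit{cf}(F))=I_x$. Conflict-free sets avoid $L$, so $K_x$ determines $\widetilde F^x$, which in turn determines $\sigma(F)$. This proves the last two inequalities.

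For the first, fix $0<\gamma<1-\lambda$ and a set $P\subseteq A\setminus L$ of size $\lceil\gamma n\rceil$. Let $\Phi$ record the states of all pairs meeting $P$. Call $\Phi$ *good* if

1. every set of at most three arguments has a probe in $P$, and
2. for all $a\notin L$ and $b\in L$ there is an $a'\in P\setminus\{a\}$, not a neighbor of $a$, with $b\to a'$ and $a'\not\to b$.

Both conditions, and their witnesses, depend only on $\Phi$. The first holds wop by Proposition 2, as self-attacks on $L$ do not affect probes in $P$. The second fails with probability at most $n^2e^{-\Omega(d)}$. So $\Phi$ is good wop.

We claim that a good $\Phi$ and $\sigma(F)$ determine $K_x$. Since a probe for $\emptyset$ exists, stage semantics reduces to stable semantics. By Lemma 4, we know $\sigma(F|_X)$ whenever $|X|\le3$.

For stable semantics and distinct $a,b$ with $a\notin L$, we have $a\to b$ iff $\{a\}\in\mathit{stb}(F|_{\{a,b\}})$. This gives $K_+$.

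For the other three semantics we also know $\mathit{pr}(F|_X)$. For distinct $a,b\notin L$, we have $a\to b$ iff $\{a\}\in\mathit{pr}(F|_{\{a,b\}})$. For $a\notin L$ and $b\in L$, with $a'$ as in condition 2,
$$\begin{aligned}
a\to b&\iff\{a,a'\}\in\mathit{pr}(F|_{\{a,a',b\}}),\\
b\to a\text{ and }a\not\to b&\iff\{a\}\notin\mathit{pr}(F|_{\{a,b\}}),\\
b\to a&\iff\emptyset\in\mathit{co}(F|_{\{a,b\}}).
\end{aligned}$$
The first two equivalences give $K_\mp$. The first and third give $K_{+-}$ under complete semantics. This proves the claim.

As $K_x$ takes at most $2^{n^2}$ values and $\Phi$ is good wop, we get $\mathbb H(K_x\mid\sigma(F),\Phi)=o(1)$. The chain rule yields
$$I_x\le\mathbb H(\sigma(F)\mid\mathit{cf}(F))+\mathbb H(\Phi\mid\mathit{cf}(F))+o(1).$$
All three quantities $h_x$ are $\Theta(p\log(2/p))$. Hence
$$\mathbb H(\Phi\mid\mathit{cf}(F))\le|P|\big(mp\,h(\theta,1-\beta,1-\beta)+|L|\,h_{+-}\big)=O(\gamma)\,I_x,$$
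with a constant depending only on $\theta$ and $\lambda$. Since $\gamma$ is arbitrarily small and $I_x\to\infty$, the theorem follows. ∎

For constant $p$ and $\lambda>0$ we have $I_+<I_\mp<I_{+-}$, with gaps of order $n^2$. The classes $+$ and $\mp$ are incomparable in the original hierarchy, but preferred semantics needs strictly more bits than stable semantics. Semi-stable semantics, whose class lies above both, needs only $(1+o(1))I_+$ bits, because wop it coincides with stable semantics.

The proof used randomness only for the pairs meeting $P$. It therefore also gives a statement that involves no probability distribution.

**Corollary 1.** *Fix $\lambda\in[0,1)$ and $(\sigma,x)$ in (1). Put $c_+=2$, $c_\mp=3$ and $c_{+-}=4$. Consider the AFs on $A$ whose set of self-attacking arguments is $L$. The least number of bits that always suffices, together with the conflict-free sets, to determine their $\sigma$-extensions is*
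$$(1+o(1))\left(\binom m2\log_23+m|L|\log_2c_x\right).$$
*The class $x$ can be encoded with this many bits, given the conflict-free sets.*

*Proof.* Given the conflict-free sets, $K_x$ takes at most $3^{\binom m2}c_x^{\,m|L|}$ values. This proves the upper bounds.

For the lower bound, choose $P$ as above and fix one good $\Phi$. It exists for large $n$ by the preceding proof, applied with $\theta=1/3$ and $p=1/2$. Put all pairs inside $A\setminus(L\cup P)$ in conflict, which fixes the conflict-free sets. Varying the states of the pairs that avoid $P$, subject to this condition, produces
$$3^{\binom{m-|P|}{2}}\,c_x^{\,(m-|P|)|L|}$$
values of $K_x$. By the claim in the preceding proof, they give pairwise different sets of extensions. Now let $\gamma$ tend to 0. ∎

## Conclusions

We have studied verifiability without restricting the form of the available information. For random AFs with a fixed proportion of mutual attacks, and for five admissibility-based semantics, two sharp thresholds delimit the densities at which the entire framework is needed. With self-attacks, the classes of Baumann, Linsbichler, and Woltran for stable, stage, admissible, preferred and complete semantics are asymptotically optimal among all encodings. This holds on average in the range of Theorem 3, and it holds in the worst case.

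Three questions remain open. We have not determined the widths of the two transitions. For stage semantics we proved that a typical AF in the window can be recovered, but not that it is identifiable among all AFs, since a competitor might have no stable extension. Finally, we do not know whether Theorem 3 can be strengthened to exact recovery of the verification class, up to renaming the self-attacking arguments.
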